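# Distilling Many Labels at Once: Small Ensembles Exist Exactly for Online Learnable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many students an ensemble needs in order to imitate a teacher with many outputs. The B-DISTIL algorithm of Dennis et al. assumes that one student can be a weak learner for all $L$ labels at once. Its error after $T$ rounds on $N$ inputs is $O(\sqrt{\log N/T})$, with no dependence on $L$. For simple students, sampling gives a bound with no dependence on $N$. Can both be removed together? We show that the best error guarantee independent of $L$ equals, up to absolute constants, the *sequential* Rademacher complexity of the students' residuals. This holds even though the student class is fixed, fully known, and may be searched exhaustively. For binary base classes, a bound free of both $N$ and $L$ exists if and only if the Littlestone dimension is finite. In particular it fails for decision stumps. There are instances in which two students reproduce any one label exactly, while any $T$ students share a maximal error on 99% of the inputs.

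## 1 Introduction

Ensemble distillation replaces a large teacher $g$ by an average of small students, so the cost of inference grows with the number of students. Dennis, Shetty, Sevekari, Koishida and Smith [10] bound this number by a boosting argument. Their weak learning condition has an unusual form. Each of the $L$ labels has its own weighting of the training set, and a *single* student must do well against all $L$ weightings. The motivation is practical, since a small device cannot run one ensemble per label.

The condition also has a mathematical benefit. It yields error $\varepsilon$ with $O(\log N/\varepsilon^2)$ students, however large $L$ is. We call such a guarantee *label-free*.

The factor $\log N$ looks removable. If the students' residuals come from a class of bounded VC dimension and there is one label, then $O(1/\varepsilon^2)$ students suffice [15]. With $L$ labels, however, the same sampling argument needs $O(\log L/\varepsilon^2)$ students. One argument removes $L$ and the other removes $N$. This suggests a question:

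> For which classes does the weak learning condition guarantee an accurate ensemble whose size depends on neither the number of inputs nor the number of labels?

The question concerns only the existence of an ensemble. No data arrive sequentially, and computation is unlimited. Nevertheless, the answer is online learnability. With enough labels, a fixed student class can behave like an adaptive adversary against *every* choice of $T$ students. Our contributions are the following.

- We determine the optimal label-free error, up to absolute constants, for every residual class satisfying mild closure conditions and every $T$ (Theorem 1). It is the sequential Rademacher complexity. A single progressive ensemble attains it at all sizes.
- We show that gating and robust aggregation do not avoid the obstruction. If the Littlestone dimension is large, any $T$ students can be forced to make the same error on almost every input (Theorem 2).
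- We show that with polynomially many labels, the ordinary Rademacher complexity governs the error instead (Theorem 3). For decision stumps, the worst-case ensemble size at small constant error is $(\log L)^{\Theta(1)}$.

## 2 Background and Related Work

**Boosting and distillation.** The guarantee in [10] follows the game-theoretic view of boosting [11] and its use for function approximation [21]. AdaBoost.MH [20] and the multiclass theory of Mukherjee and Schapire [16] ask the weak learner for one inequality, summed over labels. Bressan et al. [9] allow several simultaneous objectives and determine which guarantees can be boosted. We study the smallest ensemble implied by the per-label condition of [10]. Our online upper bound applies the standard reduction from approachability to regret [1]. The main contribution is the matching lower bound.

**Sparse convex approximation.** For one label and arbitrary bounded residuals, the results of Reis and Rothvoss [19] give error $O(\sqrt{\log(2N/T)/T})$ for $T\le N$ and $O(\sqrt N/T)$ afterwards. Moran and Yehudayoff [15] bound the size by the dual VC dimension, and Alon et al. [3] obtain further savings for simple weak learners. The classical logarithmic lower bounds [5, 14] use unstructured classes. No single-label construction can force unbounded size for a VC class at fixed accuracy. Our lower bounds do so using many labels.

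**Online learnability.** Sequential Rademacher complexity controls minimax regret [18]. For binary classes it is determined by the Littlestone dimension [7, 2]. That dimension also appears in private learning [4] and adversarial sampling [2], where the learner faces an informational restriction. Closest in spirit is the work of Hanneke, Livni and Moran [12], where thresholds obstruct the minimax theorem for infinite games. Our instances have finitely many inputs and labels, and the ensemble designer sees everything.

**Combinatorial tools.** Anbalagan et al. [6] proved that there are digraphs with no short cycles in which every small vertex set is dominated. They used them to show that well-supported Nash equilibria need large supports. We combine such digraphs with small-bias sample spaces [17], the Johnson bound from coding theory, and the idea of assigning a short list of influential coordinates to a function, as in [13].

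## 3 Label-Free Ensemble Distillation

### 3.1 Problem Formulation

Let $X$ be a training set of size $N$, and write $\|a\|=\max_{x\in X}|a(x)|$. The teacher $g$ and the students $f\in\mathcal F$ map $X$ to $\mathbb R^L$. The *residual* of $f$ on label $j$ is $r_j(f)=(f-g)_j\in\mathbb R^X$. The letters $c,C$ denote positive absolute constants.

B-DISTIL maintains two weight matrices $K^+$ and $K^-$. Its weak learning condition depends only on the columns $w_j$ of $K^+-K^-$, and is unchanged when they are rescaled.

**Definition 1 (Weak learning condition, after [10]).** The pair $(\mathcal F,g)$ satisfies the weak learning condition if for every *query* $w=(w_1,\dots,w_L)\in(\mathbb R^X)^L$ there is $f\in\mathcal F$ with
$$\langle w_j,r_j(f)\rangle\ge0\qquad\text{for all }j\in[L].$$

The inequality in [10] is strict. That is impossible when $w_j=0$, and the convergence proof there needs only the form above. The distinction does not affect our lower bounds. Adding $\xi\operatorname{sign}(w_j)$ to the residuals we construct makes the inequality strict whenever $w_j\ne0$, and changes all residuals and errors by at most $\xi$.

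The analysis in [10] assumes that residuals lie in a cube. We replace the cube by a general set $A\subseteq[-1,1]^X$. An *$A$-instance* is a pair $(\mathcal F,g)$ that satisfies Definition 1 and has every $r_j(f)$ in $A$. The optimal guarantee for $T$ students and $L$ labels is
$$E_{T,L}(A)=\sup_{A\text{-instances}}\ \inf_{f_1,\dots,f_T\in\mathcal F,\ \lambda}\ \max_{j\in[L]}\Big\|\sum_{t=1}^T\lambda_t\,r_j(f_t)\Big\|,$$
where $\lambda$ ranges over probability vectors. Only residuals enter this definition, so our constructions work for any teacher.

We call $A$ *admissible* if it is compact, convex and symmetric, contains the constant function $\mathbf 1$, and contains a function taking both values $1$ and $-1$. The basic example is
$$A_H=\operatorname{conv}\big(H\cup-H\cup\{\pm\mathbf 1\}\big),$$
where $H\subseteq\{\pm1\}^X$ contains a nonconstant function. This is what a bounded linear output layer with a bias computes from features in $H$.

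An *$A$-valued tree* of depth $T$ is a sequence of maps $a_t:\{\pm1\}^{t-1}\to A$. With independent uniform signs $\epsilon_t$, put
$$\mathfrak R^{\rm seq}_T(A)=\max_{\text{trees}}\ \mathbb E\Big\|\frac1T\sum_{t=1}^T\epsilon_t\,a_t(\epsilon_{<t})\Big\|.$$
Restricting each $a_t$ to be a constant map gives the ordinary Rademacher complexity $\mathfrak R_T(A)$. In both, the inputs $x$ play the role of hypotheses.

A *shattered tree* of depth $d$ for $H\subseteq\{\pm1\}^X$ consists of functions $h_s\in H$, one for each sign string $s$ of length less than $d$, and *leaves* $x_z\in X$, one for each $z\in\{\pm1\}^d$, such that $h_{z_{<i}}(x_z)=z_i$ for all $z$ and $i$. The largest such $d$ is the *dual Littlestone dimension*. On an infinite domain it is finite exactly when the Littlestone dimension is finite [8].

### 3.2 The Online Algorithm

For each label, run an online learner over the $2N$ experts $\{\pm e_x:x\in X\}$, where $e_x$ is the standard basis vector. Repeat the following steps $T$ times.

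1. Let $w_j$ be the mean of the distribution played by learner $j$.
2. Obtain a student $f$ for the query $(w_1,\dots,w_L)$.
3. Give learner $j$ the loss function $e\mapsto\langle e,r_j(f)\rangle$.

Return the average of the students. With exponential weights this is B-DISTIL. We use a minimax learner for $A$ instead (Appendix A).

### 3.3 Constructing Hard Student Classes

An online adversary chooses each residual after seeing the earlier ones. A student class cannot do this, because it must answer each query without knowing which other students will join the ensemble.

We give each student one of finitely many *types*. A type $v$ carries a *seed* $\omega_v(j)$ for each label $j$, describing the residual that the student will try to produce there. A query is summarized by a table $\phi(j,u)$, which records how it treats seed $u$ on label $j$.

A table can be correlated with the seeds of only a few types. We answer it with a type that comes after all of those in a digraph with no short cycles. Any $T$ students can then be ordered so that each query is nearly blind to its own student's seed and to all later seeds.

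**Lemma 1 (Ordering lemma).** *Let $0<\delta\le1$, let $q\ge2$ be a power of two, and let $\Omega$ be a set of at most $q$ elements with a distinguished element $o$. Suppose that*
$$\log L\ge C\big(T^2\log q+T\log(1/\delta)\big).$$
*Then there are a finite set $V$, seeds $\omega_v(j)\in\Omega$ for $v\in V$ and $j\in[L]$, and a map $\kappa$ from tables $\phi:[L]\times\Omega\to[-1,1]$ to $V$, with the following property.*

*For any tables $\phi^1,\dots,\phi^T$, the distinct types among the $\kappa(\phi^t)$ can be listed as $v_1,\dots,v_m$, and there are nonempty sets $J(u)\subseteq[L]$ for $u\in\Omega^m$, such that:*

*(a) $\omega_{v_i}(j)=u_i$ for all $j\in J(u)$ and $i\le m$.*

*(b) If $\kappa(\phi^t)=v_i$, then for every $u\in\Omega^m$,*
$$\Big|\mathbb E_{j\in J(u)}\,\phi^t(j,u_i)-\mathbb E_{j\in J(u^{<i})}\,\phi^t(j,u_i)\Big|\le\delta,\qquad u^{<i}:=(u_1,\dots,u_{i-1},o,\dots,o).$$

Here $\mathbb E_{j\in J}$ is the uniform average over $J$. The set $J(u^{<i})$ is determined before $u_i$ is chosen. So we may pick $u_1,u_2,\dots$ as an online adversary would, and then look for a bad label in $J(u)$.

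## 4 Theoretical Analysis

Our first result says that, with enough labels, exhaustive search improves on the online guarantee by at most a constant factor.

**Theorem 1 (Optimal label-free rate).** *Let $A$ be admissible. For every $T\ge1$ and $L\ge2^{CT^3}$,*
$$\tfrac1{64}\,\mathfrak R^{\rm seq}_T(A)\ \le\ E_{T,L}(A)\ \le\ 2\,\mathfrak R^{\rm seq}_T(A).$$
*The upper bound holds for all $L$, with uniform weights. Moreover, every $A$-instance has a single sequence of students whose first $t$ members, averaged uniformly, have error at most $10\,\mathfrak R^{\rm seq}_t(A)$ for every $t$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. For the lower bound, each student outputs a multiple of its seed and adjusts a bias term to satisfy the query. Lemma 1 lets the seeds follow a random path in an extremal tree, while the bias adjustments cancel on average.

**Corollary 1.** *If $H\subseteq\{\pm1\}^X$ has dual Littlestone dimension $d\ge1$, then*
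$$\sup_L E_{T,L}(A_H)=\Theta\big(\min\{1,\sqrt{d/T}\}\big).$$
*Consequently, for a binary class $H$ on any domain, $E_{T,L}(A_H)\to0$ as $T\to\infty$, uniformly over $L$ and over finite training sets, if and only if $H$ has finite Littlestone dimension.*

Theorem 1 concerns weighted averages. One might hope to do better with a median, label-dependent weights, or a gate that selects a student for each input. All of these rules fail when every student makes the same error.

**Theorem 2 (Common errors).** *Let $0<\varepsilon<1$, and let $H\subseteq\{\pm1\}^X$ be closed under negation. Suppose that $X$ is the set of leaves of a shattered tree of depth at least $T\lceil\log_2(2T/\varepsilon)\rceil$, and that $\log L\ge CT^3\log(2T/\varepsilon)$.*

*Then there is an $H$-instance with the following property. For any students $f_1,\dots,f_T$, at least $(1-\varepsilon)N$ inputs $x$ have a label $j$ with*
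$$f_1(x)_j=\dots=f_T(x)_j=g(x)_j+1.$$

For fixed $\varepsilon$, this applies up to $T=\Omega(d/\log d)$. By Corollary 1, plain averaging reaches any fixed accuracy with $O(d)$ students.

The last result shows that exponentially many labels are necessary for these effects in a VC class. It also identifies the rate when there are fewer labels.

**Theorem 3 (Fewer labels).** *Let $A$ be admissible. For all $T$ and $L$,*
$$E_{T,L}(A)\le2\,\mathfrak R_T(A)+\sqrt{2\ln L/T}.$$
*If $L\ge CT^2$, then $E_{T,L}(A)\ge\frac1{64}\mathfrak R_T(A)$.*

Admissible sets satisfy $\mathfrak R_T(A)\ge(2T)^{-1/2}$. The two bounds therefore agree up to a factor $O(\sqrt{\log T})$ when $L\ge CT^2$ is polynomial in $T$.

## 5 Examples

**Arbitrary bounded residuals.** For $A=[-1,1]^X$ we have $d=\lfloor\log_2N\rfloor$. The B-DISTIL rate $\min\{1,\sqrt{\log N/T}\}$ is therefore the optimal label-free rate for every $N\ge2$ and every $T$. This includes $T\gg N$, where a single label allows error $O(\sqrt N/T)$. Already with two inputs, passing from one label to $CT^2$ labels changes the optimal error from $O(1/T)$ to $\Theta(1/\sqrt T)$.

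**Decision stumps.** Let $X=\{1,\dots,N\}$ with $N=2^d$. Let $H=\{\pm h_1,\dots,\pm h_N\}$, where $h_k(x)=1$ for $x\ge k$ and $h_k(x)=-1$ otherwise.

Each label is easy on its own. The $h_k$ are linearly independent. If no opposite pair $\pm h_k$ occurred among the residuals on label $j$, some $w_j$ would have inner product $-1$ with all of them, contradicting Definition 1. So in every $H$-instance, two students reproduce any given label exactly.

Binary search gives a shattered tree of depth $d$. Hence $A_H$ has the same label-free rate as the whole cube. On the other hand, Doob's maximal inequality gives $\mathfrak R_T(A_H)=O(T^{-1/2})$. By Theorems 1 and 3, the number of students needed for error $1/100$, in the worst case over $N$ and over $A_H$-instances, lies between
$$c(\log L)^{1/3}\quad\text{and}\quad C\log L\qquad(L\ge2).$$

**Top-1 accuracy.** Apply Theorem 2 to stumps with $\varepsilon=0.01$, $g=0$, and the smallest permitted depth. Add one label on which the teacher and all students output $1/2$. Definition 1 still holds, and the teacher always predicts the new label.

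Any ensemble of $T$ students whose logits lie between those of its members disagrees with the teacher on 99% of the inputs. B-DISTIL agrees with the teacher on every input after $O(\log N)=O(T\log 2T)$ rounds.

**Linear residuals.** Suppose all residuals have the form $\langle\theta,\varphi(x)\rangle$ for a fixed feature map $\varphi$, with $\|\theta\|_2\le1$ and $\|\varphi(x)\|_2\le1$. Then $\mathfrak R^{\rm seq}_T\le T^{-1/2}$. The upper bound in Theorem 1 needs only that $A$ is compact and contains $0$. It gives error $2/\sqrt T$ for all $N$ and $L$.

## 6 Limitations, Broader Impact, and Future Work

We have shown that the per-label weak learning condition gives label-free ensembles at exactly the online learning rate. A proof of such a guarantee must therefore use more than the VC dimension of each output.

These are worst-case results, and we report no experiments. The hard classes couple their labels in a contrived way, and we do not claim that trained networks behave like them. The lower bounds concern a fixed student class. They do not cover students given new capacity through connections to earlier students, or decoders that leave the range of the students' outputs.

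Two quantitative gaps remain. For stumps, the exponent of $\log L$ in the ensemble size lies between $1/3$ and $1$. For general aggregation rules, Theorem 2 leaves a factor of $\log d$.

## A Two-Player Games and the Upper Bounds

We repeatedly use Khintchine's inequality in the form $\mathbb E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.

**Upper bound in Theorem 1.** Consider the game in which a learner picks a distribution on $\{\pm e_x\}$ with mean $w_t$, an adversary picks $a_t\in A$, and the learner loses $\langle w_t,a_t\rangle$. The best fixed expert has total loss $-\|\sum_ta_t\|$.

By [18, Theorem 7], the minimax regret over $T$ rounds is at most $2T\,\mathfrak R^{\rm seq}_T(A)$. By compactness, some strategy therefore guarantees
$$\sum_{t=1}^T\langle w_t,a_t\rangle+\Big\|\sum_{t=1}^Ta_t\Big\|\le2T\,\mathfrak R^{\rm seq}_T(A)\tag{1}$$
for every sequence in $A$. Use this strategy for each label in Section 3.2. All the inner products are nonnegative by Definition 1, and the bound follows.

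**The progressive guarantee.** Put $s_t=t\,\mathfrak R^{\rm seq}_t(A)$. Since $0\in A$, this sequence is nondecreasing. The block argument of [7] gives
$$s_{kt}\ge\sqrt{k/2}\;s_t.\tag{2}$$
Indeed, split $kt$ signs into $t$ blocks with sums $Z_i$. Let $\sigma_i$ be the sign of $Z_i$, using the first sign of the block when $Z_i=0$. The $\sigma_i$ are uniform and independent of the $|Z_i|$. Given a tree $(a_i)$ of depth $t$, use $a_i(\sigma_{<i})$ throughout block $i$. The resulting sum is $\sum_i|Z_i|\sigma_ia_i(\sigma_{<i})$. Jensen's inequality in the $|Z_i|$ proves (2).

Now restart the learners in epochs of lengths $1,2,4,\dots$. The bound from (1) also covers an unfinished epoch, because we may complete it with zero vectors. If $2^n\le t<2^{n+1}$, the sum of the first $t$ residuals on any label has norm at most
$$2\sum_{i=0}^ns_{2^i}\le2\sqrt2\,s_{2^n}\sum_{i\ge0}2^{-i/2}\le10\,s_t.\qquad\square$$

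**Upper bound in Theorem 3.** The origin lies in the closed convex hull of $\{f-g:f\in\mathcal F\}$. Otherwise a separating query would have $\sum_j\langle w_j,r_j(f)\rangle<0$ for all $f$, contradicting Definition 1.

Fix $\xi>0$. Sample $T$ students independently from a finitely supported distribution whose mean is within $\xi$ of $g$ in every coordinate. Let $Y_j$ be the error of their average on label $j$.

Symmetrization gives $\mathbb EY_j\le2\mathfrak R_T(A)+\xi$. Changing one student changes $Y_j$ by at most $2/T$, so $Y_j-\mathbb EY_j$ is subgaussian with variance proxy $1/T$. Hence
$$\mathbb E\max_jY_j\le2\mathfrak R_T(A)+\xi+\sqrt{2\ln L/T}.$$
Let $\xi\to0$. $\square$

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

The existence of the following digraphs is due to Anbalagan et al. [6]. We include a direct construction because we need a bound on their size.

**Lemma 2.** *For $T\ge1$ and $\ell\ge2$, there is a digraph on a set $V$, with $\log_2|V|\le(T+1)\ell^{T+1}$, that has no closed walk of length $1,\dots,T$ and in which every set of at most $\ell$ vertices has a common out-neighbor.*

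*Proof.* A vertex is a tuple $S=(S_0,\dots,S_T)$ of subsets of $[\ell^{T+1}]$ with $|S_0|=1$, and with $|S_i|\le\ell^i$ and $S_0\cap S_i=\emptyset$ for $i\ge1$. The size bound is immediate. Put an arc $S\to S'$ if $S_{i-1}\subseteq S'_i$ for all $1\le i\le T$.

A closed walk of length $m\le T$ through $S$ would give $S_0\subseteq S_m$, which is excluded.

Given a set $D$ of at most $\ell$ vertices, let $S'_i=\bigcup_{S\in D}S_{i-1}$ for $i\ge1$. Then $|S'_i|\le\ell^i$. These sets have fewer than $\ell^{T+1}$ elements in total, so we may take $S'_0$ to be a singleton outside all of them. The vertex $S'$ is a common out-neighbor of $D$. $\square$

To prove Lemma 1, set
$$\tau=\frac{\delta}{3q^T},\qquad\beta=\frac{\tau^2}2,\qquad\ell=\Big\lceil\frac{2qT}{\tau^2}\Big\rceil,$$
and take $V$ from Lemma 2. Identify $\Omega$ with a subset of $G=\mathbb F_2^{\log_2q}$. We construct seeds in $G$. At the end, seeds outside $\Omega$ can be replaced by $o$ while keeping $\kappa$ and the sets $J(u)$ fixed. This preserves (a) and (b).

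**Step 1: Nearly independent seeds.** For $\alpha\in G^V$, let $\operatorname{supp}\alpha=\{v:\alpha_v\ne0\}$ and
$$\chi_\alpha(j)=(-1)^{\sum_v\alpha_v\cdot\omega_v(j)}.$$
We choose the seeds so that
$$\big|\mathbb E_{j\in[L]}\,\chi_\alpha(j)\big|\le\beta\qquad\text{whenever }1\le|\operatorname{supp}\alpha|\le2T.\tag{3}$$
There are at most $(q|V|)^{2T}$ such $\alpha$. For independent uniform seeds, Hoeffding's inequality shows that each one violates (3) with probability at most $2e^{-L\beta^2/2}$. Suitable seeds therefore exist once
$$L>2\beta^{-2}\ln\big(2(q|V|)^{2T}\big).$$
The right side is $\ell^{O(T)}$, and $\log\ell=O(T\log q+\log(1/\delta))$. So the hypothesis on $L$ suffices.

**Step 2: Assigning types.** For a table $\phi$ and $y\in\Omega$, put
$$\hat\phi_y(\alpha)=\mathbb E_{j\in[L]}\,\phi(j,y)\chi_\alpha(j).$$
Call $\alpha$ *heavy for $y$* if $|\operatorname{supp}\alpha|\le T$ and $|\hat\phi_y(\alpha)|>\tau$.

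Suppose there are $k$ such $\alpha$. Let $P$ be the sum of the corresponding $\chi_\alpha$, each multiplied by the sign of $\hat\phi_y(\alpha)$. Since $\chi_\alpha\chi_{\alpha'}=\chi_{\alpha+\alpha'}$, Cauchy–Schwarz and (3) give
$$k^2\tau^2\le\big(\mathbb E_j\,\phi(j,y)P(j)\big)^2\le\mathbb E_jP(j)^2\le k+k^2\beta.$$
Thus $k\le2/\tau^2$.

Let $D(\phi)\subseteq V$ be the union of the supports of all $\alpha$ that are heavy for some $y$. Then $|D(\phi)|\le\ell$. Define $\kappa(\phi)$ to be a common out-neighbor of $D(\phi)$.

**Step 3: Ordering the types.** Given $\phi^1,\dots,\phi^T$, let $K$ be the set of their types. Since $|K|\le T$, the digraph induced on $K$ is acyclic. List $K$ as $v_1,\dots,v_m$ so that every arc goes forward. Then
$$\kappa(\phi^t)=v_i\quad\Longrightarrow\quad D(\phi^t)\cap K\subseteq\{v_1,\dots,v_{i-1}\}.\tag{4}$$
Define $J(u)=\{j:\omega_{v_i}(j)=u_i\text{ for all }i\le m\}$. This gives (a).

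**Step 4: Comparing averages.** For $\alpha$ supported in $K$, write $\alpha\cdot u=\sum_i\alpha_{v_i}\cdot u_i$. Then
$$q^m\mathbf 1_{J(u)}(j)=\sum_{\operatorname{supp}\alpha\subseteq K}(-1)^{\alpha\cdot u}\chi_\alpha(j),$$
and the sum has at most $q^T$ terms. By (3), the number $Z(u)=q^m|J(u)|/L$ satisfies $|Z(u)-1|\le q^T\beta<1$. In particular, $J(u)$ is nonempty.

Fix $\phi=\phi^t$ of type $v_i$, and fix $y\in\Omega$. Multiply the identity above by $\phi(j,y)$ and average over $j$. This gives
$$Z(u)\,\mathbb E_{j\in J(u)}\phi(j,y)=\sum_{\operatorname{supp}\alpha\subseteq K}(-1)^{\alpha\cdot u}\hat\phi_y(\alpha)=:Q(u).$$
Hence $\mathbb E_{j\in J(u)}\phi(j,y)$ is within $q^T\beta$ of $Q(u)$, for every $u$.

By (4), every heavy term in $Q(u)$ depends only on $u_1,\dots,u_{i-1}$. These terms cancel in $Q(u)-Q(u^{<i})$, so this difference has absolute value at most $2q^T\tau$. The averages of $\phi(\cdot,y)$ over $J(u)$ and $J(u^{<i})$ therefore differ by at most
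$$2q^T\tau+2q^T\beta\le3q^T\tau=\delta.$$
Taking $y=u_i$ proves (b). $\square$

### B.2 Answering a Query on One Label

Let $A$ be admissible. Choose $x_0,x_1\in X$ at which some member of $A$ takes the values $-1$ and $1$, and put
$$U=\big\{\tfrac12\big(a-a(x_0)\mathbf 1\big):a\in A\big\}.$$
The set $U$ is compact, symmetric and contained in $A$. Its members vanish at $x_0$, and one of them equals $1$ at $x_1$.

Let $\mathfrak C$ denote either $\mathfrak R_T$ or $\mathfrak R_T^{\rm seq}$. Khintchine's inequality gives $\mathfrak C(U)\ge(2T)^{-1/2}$. Write $a=2u+a(x_0)\mathbf 1$ and bound the contribution of the constant parts by its second moment. This gives $\mathfrak C(A)\le2\mathfrak C(U)+T^{-1/2}$. Therefore
$$\mathfrak C(A)\ge(2T)^{-1/2},\qquad\tfrac12\mathfrak C(U)\ge\frac{\mathfrak C(A)}{4+2\sqrt2}\ge\frac{\mathfrak C(A)}7.\tag{5}$$

**Lemma 3.** *For $w\in\mathbb R^X$ and $u\in U$, one can define $\rho(w,u)\in A$ and $b(w,u)\in[-1,1]$ so that*
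$$\langle w,\rho(w,u)\rangle\ge0,\qquad b(w,-u)=-b(w,u),$$
*and so that, for all $w_t\in\mathbb R^X$, $u_t\in U$ and probability vectors $\lambda$,*
$$8\Big\|\sum_t\lambda_t\rho(w_t,u_t)\Big\|\ge\Big\|\sum_t\lambda_tu_t\Big\|+2\sum_t\lambda_tb(w_t,u_t).\tag{6}$$

*Proof.* Put $\rho=\frac12\big(\sigma u+(b+p)\mathbf 1\big)$, with the parameters chosen as follows.

- If $|\langle w,u\rangle|<|\langle w,\mathbf 1\rangle|$, take $\sigma=1$, $p=0$ and $b=-\langle w,u\rangle/\langle w,\mathbf 1\rangle$. Then $\langle w,\rho\rangle=0$.
- Otherwise take $p=1$, $b=0$, and a sign $\sigma$ with $\sigma\langle w,u\rangle\ge0$. Then $2\langle w,\rho\rangle=|\langle w,u\rangle|+\langle w,\mathbf 1\rangle\ge0$.

In both cases $|b+p|\le1$, so $\rho\in A$. The same case applies to $u$ and $-u$, so $b$ is odd in $u$.

Let $R=2\sum_t\lambda_t\rho(w_t,u_t)$. Then $R(x_0)=\sum_t\lambda_t(b_t+p_t)$ and $R-R(x_0)\mathbf 1=\sum_t\lambda_t\sigma_tu_t$. Since $\sigma_t=1$ unless $p_t=1$,
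$$\Big\|\sum_t\lambda_tu_t\Big\|\le2\|R\|+2\sum_t\lambda_tp_t\le4\|R\|-2\sum_t\lambda_tb_t.$$
This is (6). $\square$

### B.3 Lower Bound in Theorem 1

Write $\mathfrak R=\mathfrak R^{\rm seq}_T(A)$. Take a tree attaining $\mathfrak R^{\rm seq}_T(U)$. Let $\Omega$ consist of its node values, their negatives, and $o=0$. Apply Lemma 1 with $q=2^{T+1}$ and $\delta=\mathfrak R/112$. By (5), its hypothesis holds when $L\ge2^{CT^3}$.

**The instance.** For each query $w$, define the table $\phi^w(j,u)=b(w_j,u)$. Define the student $f^w$ by
$$r_j(f^w)=\rho\big(w_j,\ \omega_{\kappa(\phi^w)}(j)\big).$$
By Lemma 3, the class of all $f^w$ gives an $A$-instance.

**Unequal weights.** For $\mu\in\mathbb R^T$, let
$$\psi(\mu)=\max_{\Omega\text{-valued trees}}\mathbb E\Big\|\sum_{i=1}^T\mu_i\epsilon_ia_i(\epsilon_{<i})\Big\|.$$
This function is convex. Let $\mu'=(\mu_{k+1},\dots,\mu_T,\mu_1,\dots,\mu_k)$ be a cyclic shift of $\mu$, and split the sum defining $\psi(\mu')$ after $T-k$ terms.

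The first part has expected norm at most $\psi(\mu)$, as we see by preceding its tree with $k$ levels of zeros. Conditional on the first $T-k$ signs, the second part also has expected norm at most $\psi(\mu)$, as we see by appending levels of zeros. Thus $\psi(\mu')\le2\psi(\mu)$.

The cyclic shifts of a probability vector average to the uniform vector. So convexity and (5) give, for every probability vector $\mu$,
$$\psi(\mu)\ge\tfrac12\psi\big(\tfrac1T,\dots,\tfrac1T\big)=\tfrac12\mathfrak R^{\rm seq}_T(U)\ge\mathfrak R/7.\tag{7}$$

**Finding a bad label.** Fix students $f^{w^1},\dots,f^{w^T}$ and weights $\lambda$, and let $\mathrm{err}$ be the error of this ensemble. Apply Lemma 1 to their tables. Let $\mu_i$ be the total weight of the students of type $v_i$, with $\mu_i=0$ for $i>m$. Take a tree $(a_i)$ attaining $\psi(\mu)$.

Draw uniform signs $\epsilon$, put $u_i=\epsilon_ia_i(\epsilon_{<i})$ for $i\le m$, and then draw $j$ uniformly from $J(u)$. On this label, type $v_i$ has seed $u_i$ by (a). Taking expectations in (6) gives
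$$8\,\mathrm{err}\ge\psi(\mu)+2\sum_t\lambda_t\,\mathbb E\,b(w^t_j,u_{i(t)}),$$
where $v_{i(t)}$ is the type of student $t$. With $i=i(t)$, property (b) gives
$$\mathbb E\,b(w^t_j,u_i)\ge\mathbb E_\epsilon\,\mathbb E_{j\in J(u^{<i})}\,b\big(w^t_j,\epsilon_ia_i(\epsilon_{<i})\big)-\delta=-\delta.$$
The equality holds because $J(u^{<i})$ depends only on $\epsilon_{<i}$, and $b$ is odd in its second argument. By (7),
$$8\,\mathrm{err}\ge\mathfrak R/7-\mathfrak R/56=\mathfrak R/8.\qquad\square$$

### B.4 Proof of Corollary 1

By Theorem 1, it suffices to estimate $s_T=T\,\mathfrak R_T^{\rm seq}(A_H)$. A shattered tree gives $s_T=T$ for $T\le d$. For $T>d$, monotonicity and (2) give $s_T\ge d\sqrt{\lfloor T/d\rfloor/2}\ge\sqrt{dT}/2$.

For the upper bound we use the theorem of Alon et al. [2] that a class of Littlestone dimension $d\ge1$ has sequential Rademacher complexity $O(\sqrt{d/T})$. Applied to the dual class, it gives $\mathfrak R_T^{\rm seq}(H)=O(\sqrt{d/T})$.

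The value of a tree is convex in each node. It is also unchanged when a node is negated and its two subtrees are exchanged. So passing to the symmetric convex hull does not change $\mathfrak R_T^{\rm seq}$.

It remains to consider trees with values in $H\cup\{\mathbf 1\}$. The nodes equal to $\mathbf 1$ contribute at most $T^{-1/2}$. Replacing them by $0$ leaves a tree in $\operatorname{conv}(H\cup-H)$. Hence $\mathfrak R_T^{\rm seq}(A_H)\le\mathfrak R_T^{\rm seq}(H)+T^{-1/2}$, which proves the rate.

Every shattered tree of finite depth has finitely many leaves. The final assertion therefore follows from the equivalence of finite primal and dual Littlestone dimension. $\square$

### B.5 Proof of Theorem 2

Put $k=\lceil\log_2(2T/\varepsilon)\rceil$. Let $\Omega$ be the set of sign strings of lengths $k,2k,\dots,Tk$. For $s\in\Omega$, let $X_s$ be the set of leaves $x_z$ such that $z$ extends $s$.

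Say that $w\in\mathbb R^X$ *blocks* $s$ if no $h\in H$ satisfies both $\langle w,h\rangle\ge0$ and $h=1$ on $X_s$.

*A vector $w$ blocks at most one string of each length.* Indeed, let $s\ne s'$ have the same length, and let $h$ be the function at their longest common prefix. Then $h$ equals $1$ on one of $X_s,X_{s'}$ and $-1$ on the other. One of $h$ and $-h$ has nonnegative inner product with $w$, so one of $s$ and $s'$ is not blocked.

**The instance.** Apply Lemma 1 with $q=2^{Tk+1}$, $\delta=\varepsilon/(2T)$, and any $o\in\Omega$. The assumed bound on $L$ suffices. For a query $w$, let $\phi^w(j,s)$ be $1$ if $w_j$ blocks $s$, and $0$ otherwise.

Define $f^w$ on label $j$ as follows, where $s=\omega_{\kappa(\phi^w)}(j)$.

- If $w_j$ does not block $s$, let $r_j(f^w)$ be a function in $H$ witnessing this.
- Otherwise, let $r_j(f^w)$ be any $h\in H$ with $\langle w_j,h\rangle\ge0$. One exists because $H=-H$.

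This gives an $H$-instance.

**Finding common errors.** Fix $f^{w^1},\dots,f^{w^T}$ and apply Lemma 1 to their tables. Draw a uniform leaf $x_z$, let $u_i$ be the prefix of $z$ of length $ik$, and draw $j$ uniformly from $J(u)$.

Suppose student $t$ has type $v_i$. Given $u_1,\dots,u_{i-1}$, the set $J(u^{<i})$ is fixed, and $u_i$ is uniform over $2^k$ strings of the same length. Each weight vector blocks at most one of these. So (b) gives
$$\Pr\big[w^t_j\text{ blocks }u_i\big]\le2^{-k}+\delta\le\varepsilon/T.$$

With probability at least $1-\varepsilon$, no student's seed is blocked on label $j$. Since $x_z\in X_{u_i}$ for every $i$, all $T$ residuals on label $j$ then equal $1$ at $x_z$. In particular, such a label exists for at least a $1-\varepsilon$ fraction of the leaves. $\square$

### B.6 Lower Bound in Theorem 3

Write $\mathfrak R=\mathfrak R_T(A)$, and take $u_1,\dots,u_T\in U$ attaining $\mathfrak R_T(U)$. We use $2T$ types. Independently for each label $j$, let $(\omega_v(j))_{v\in[2T]}$ be a uniformly random permutation of the list $u_1,-u_1,\dots,u_T,-u_T$.

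Let $\mathcal M$ be the set of probability vectors on $[2T]$ with at most $T$ nonzero entries. For $\mu\in\mathcal M$, put
$$Y_j(\mu)=\Big\|\sum_v\mu_v\omega_v(j)\Big\|\in[0,1].$$

**The mean.** The function $\mathbb EY_j(\mu)$ is convex and invariant under permutations of $\mu$. It is therefore at least its value at a uniform vector on $T$ types.

That value is $\frac1T\mathbb E\|\sum_i\zeta_iu_i\|$, where $\zeta_i\in\{0,\pm1\}$ is the net coefficient of $u_i$ in a random half of the list. The law of $\zeta$ is invariant under sign changes of its coordinates, and $\mathbb E|\zeta_i|=T/(2T-1)\ge1/2$. Replace $\zeta_i$ by $\epsilon_i|\zeta_i|$ and apply Jensen's inequality in the $|\zeta_i|$. With (5), this gives
$$\mathbb EY_j(\mu)\ge\tfrac12\mathfrak R_T(U)\ge\mathfrak R/7.$$

**Uniformity in $\mu$.** By the multiplicative Chernoff bound and (5), for each fixed $\mu\in\mathcal M$,
$$\Pr\Big[\frac1L\sum_jY_j(\mu)<\frac{2\mathfrak R}{15}\Big]\le e^{-cL/\sqrt T}.$$
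Each $Y_j$ is $1$-Lipschitz in the $\ell_1$ norm. The set $\mathcal M$ has an $\ell_1$ net of mesh $\mathfrak R/120$ and size $e^{O(T\log2T)}$. For $L\ge CT^2$, a union bound therefore lets us fix seeds with
$$\frac1L\sum_jY_j(\mu)\ge\frac{2\mathfrak R}{15}-\frac{\mathfrak R}{120}=\frac{\mathfrak R}8\qquad\text{for all }\mu\in\mathcal M.\tag{8}$$

**The instance.** Since $b$ is odd, $\sum_vb(w_j,\omega_v(j))=0$ for every query $w$ and label $j$. So each query has a type $v$ with
$$\sum_jb(w_j,\omega_v(j))\ge0.\tag{9}$$
Using this type, define $r_j(f^w)=\rho(w_j,\omega_v(j))$. By Lemma 3, this gives an $A$-instance.

Given any ensemble of $T$ students, let $\mu\in\mathcal M$ record the total weight of each type. Average (6) over all labels. By (9), the terms involving $b$ contribute a nonnegative amount. By (8), we obtain $8\,\mathrm{err}\ge\mathfrak R/8$. $\square$
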